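# Locally minimax regression estimation of a small proportion based on group testing data

Claude

*Autonomous unpublished manuscript*

We ask how accurately a prevalence curve can be estimated where it is small, when $N$ individuals are tested in randomly formed groups. We assume bounded group sizes, known test error rates and a covariate density bounded above and below on a cube. The curve stays away from one and lies in a known Hölder class, with a flatness condition near its zeros. We construct one estimator that attains, up to a constant, the local minimax rate at every point and every curve lying well inside the class. The rate depends on the lower tail of the risk of the other group members. For a perfect test and a curve of one variable with smoothness two and only nondegenerate zeros, the rate at a zero is $N^{-1/2}$ for pairs, $(N\log N)^{-2/5}$ for triples and $N^{-2/5}$ for larger groups. If the curve vanishes on a set of positive probability, every fixed group size gives the rate of individual testing at every point.

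**Keywords:** nonparametric binary regression; group testing; local minimax rate

**AMS Subject Classifications:** 62G08; 62G20; 62C20

## 1. Introduction

In a group testing study, the specimens of several individuals are mixed and assayed once, while a covariate $X$ is recorded for each individual. The aim is to estimate $p(x)=P[Y=1\mid X=x]$, where $Y$ is the unobserved individual status. Covariate values with small $p(x)$ are of special interest, since they describe the doses that are safe and the people who need not be screened.

For randomly formed groups, Delaigle and Meister (2011) gave a moment estimator of $p(x)$. Wang, Zhou, and Kulasekera (2013) gave a semi-local likelihood estimator, which keeps the covariates in a window around $x$ and represents all the others by one nuisance parameter. Later work treats unequal group sizes and several covariates (Delaigle, Hall, and Wishart 2014), dilution (Delaigle and Hall 2015) and missing covariates (Delaigle, Huang, and Lei 2020). For a twice differentiable curve of one variable, the benchmark rate in this literature is $N^{-2/5}$.

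With individual data, one can do better where the curve is small, because the noise is small there too. Such local rates were found for densities by Patschkowski and Rohde (2016), and for a white noise version of binary regression by Ray and Schmidt-Hieber (2016). Random grouping appears to destroy this gain. With groups of size $n$ and bandwidth $h$, the asymptotic variance of the moment estimator is proportional to
$$\frac{q(x)\,q_*^{1-n}\{1-q(x)q_*^{n-1}\}}{Nh},\qquad q=1-p,\quad q_*=E\,q(X)$$
(Delaigle and Hall 2012, Equation (3.17)). For $n\ge2$ and $q_*<1$, this does not vanish at a zero of $p$, and neither does the asymptotic variance of the semi-local estimator. The other members of the group supply the noise.

In this paper, we determine how much of this loss is unavoidable, under the conditions listed in Appendix 1. Some individuals happen to be grouped only with individuals of low risk. Their tests are almost free of noise, and such groups can carry most of the information although they are rare. The difficulty is that recognising them requires accurate knowledge of $p$ where it is small, which is the original problem. We break this circle without losing a logarithmic factor, and we prove a matching lower bound. To our knowledge, rates of this kind have not been studied for grouped data.

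Section 2 describes the rate and the estimator and states the theorems. Section 3 works out examples, and Section 4 gives a short discussion. The conditions and the proofs are in the appendices.

## 2. A multi-level semi-local method

We observe $J$ independent groups of sizes $n_j\le\bar n$, with $N=\sum_jn_j$. Group $j$ has i.i.d. covariates $\mathbf X_j=(X_{1j},\dots,X_{n_jj})$ in $\mathcal X=[0,1]^d$ and a binary test result $Y_j^*$ with
$$P[Y_j^*=1\mid\mathbf X_j]=\eta+(s-\eta)\Big\{1-\prod_{i=1}^{n_j}q(X_{ij})\Big\}.\tag{1}$$
The sensitivity $s$ and the false positive probability $\eta$ are known. A perfect test has $s=1$ and $\eta=0$. The curve $p$ lies in the class $\mathcal P(L,\kappa)$ of Appendix 1, whose members have smoothness $\beta>0$ with constant $L$ and satisfy $p\le1-\kappa$. Put $\gamma=d/\beta$.

Fix $x\in\mathcal X$. For independent copies $X_2,\dots,X_n$ of $X$, define
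$$\mathcal I_n(b)=E\,\frac1{b+p(X_2)+\dots+p(X_n)},\qquad \Phi(\rho)=\rho^{2+\gamma}\sum_{j=1}^Jn_j\,\mathcal I_{n_j}\big(p(x)+\eta+\rho\big),$$
where $\mathcal I_1(b)=1/b$. The function $\Phi$ is continuous on $(0,\infty)$ and satisfies
$$\Phi(\lambda\rho)\ge\lambda^{1+\gamma}\Phi(\rho)\quad(\lambda\ge1),\qquad \frac{N\rho^{2+\gamma}}{\bar n+1+\rho}\le\Phi(\rho)\le N\rho^{1+\gamma}.\tag{2}$$
Our rate $r=r(p,x)$ is the unique solution of
$$\Phi(r)=1.\tag{3}$$
To interpret it, note that a window of width $\rho^{1/\beta}$ gives a bias of order $\rho$ and contains a fraction of order $\rho^\gamma$ of the individuals. The factor $\mathcal I_n$ measures the average precision of a test containing one of them.

We now construct the estimator from the groups of one size $n$. Suppose that there are $m\ge144$ of them, and split them into three blocks of at least $\lfloor m/3\rfloor$ groups. For $A\subset\mathcal X$, let $|A|$ be its volume, with $|A|^0=1$, and put
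$$\bar p(A)=E[p(X)\mid X\in A],\qquad \mu(A)=\{1-\bar p(A)\}^{n-1},\qquad R_j=\frac{s-Y_j^*}{s-\eta}.$$
By Equation (1),
$$E[R_j\mid X_{1j}=y,\ X_{2j},\dots,X_{nj}\in A]=q(y)\mu(A).\tag{4}$$
Given a batch of groups, let $\bar R(B,A)$ be the average of $R_j$ over those with $X_{1j}\in B$ and $X_{2j},\dots,X_{nj}\in A$. It equals $1$ if there are none. We estimate $\mu(A)$ by
$$\hat\mu(A)=\big[\min\{1,\max(\kappa^n,\bar R(A,A))\}\big]^{(n-1)/n}.$$

Let $\tau_t=2^{-\beta t}$ for $t=0,1,\dots$, and let $t_0\ge0$ be the smallest integer with $2L2^{-\beta t_0}\le1/8$. Let $\mathcal Q_t$ be the nested partitions of $\mathcal X$ into dyadic cubes of side $2^{-t-t_0}$.

*Stage 1 (finding low-risk sets).* Start with $A_0=\mathcal X$. Given $A_t$, put
$$\Lambda_t=m\,\tau_t^{1+\gamma}|A_t|^{n-1}.$$
If $x\notin A_t$, or $\tau_t<\eta$, or $\Lambda_t<1$, stop and set $T=t$. Otherwise carry out step $t$: take $m_t=\lfloor m/(12\Lambda_t^{1/2})\rfloor$ unused groups from the first block, and let $A_{t+1}$ be the union of the cubes $Q\in\mathcal Q_{t+1}$, $Q\subset A_t$, for which this batch gives
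$$\bar R(Q,A_t)\ge\hat\mu(A_t)(1-\tau_{t+1}/2).\tag{5}$$
Since $\Lambda_0=m$ and $\Lambda_{t+1}\le\Lambda_t/2$, we have $1\le T<\infty$ and $\sum_{t<T}m_t\le0.29m$. The first block is therefore large enough.

*Stage 2 (bandwidth and nuisance parameters).* Put
$$H=\sum_{t<T}\frac{|A_t|^{n-1}}{\tau_t},\qquad \hat r=(mH)^{-1/(2+\gamma)},\qquad h=\hat r^{1/\beta}.$$
For each $t<T$, compute $\hat\mu_t=\hat\mu(A_t)$ from the whole second block.

*Stage 3 (local fit).* Let $I_x$ be the indicator of the window $x+[-h,h]^d$. Let $U(v)$ be the vector of monomials in $v\in\mathbb R^d$ of degree less than $\beta$, with first entry $1$. Let $e_{tj}$ be the indicator that $X_{2j},\dots,X_{nj}\in A_t$. Using the third block, let $\hat\theta$ be the minimiser of smallest norm of
$$\sum_j\sum_{t<T}\frac{e_{tj}I_x(X_{1j})}{\tau_t}\Big\{\frac{R_j}{\hat\mu_t}-\theta^\top U\Big(\frac{X_{1j}-x}h\Big)\Big\}^2.\tag{6}$$
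The estimate is $1-\hat\theta_1$, truncated to $[0,1]$.

With unequal group sizes, we apply the procedure to each size that occurs at least 144 times. Our estimator $\hat p(x)$ is the estimate with the smallest $\hat r$, or $0$ if no size qualifies. It uses $\beta$, $L$, $\kappa$, $s$ and $\eta$, but no other knowledge of $p$ or of the covariate density.

*Remark 1* With $A=\mathcal X$, Equation (4) is the identity behind the estimator of Delaigle and Meister (2011). Representing a whole set of covariate values by one nuisance parameter is the device of Wang, Zhou, and Kulasekera (2013), which we apply to a nested family of sets. Stage 1 is a form of successive elimination (Even-Dar, Mannor, and Mansour 2006), used for level sets with active queries by Wang, Balakrishnan, and Singh (2018). Here the design is passive, and each set serves to reduce the noise in finding the next. The choice $m_t\asymp m\Lambda_t^{-1/2}$ makes both the batch sizes and the failure probabilities summable, so no logarithm is lost.

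Below, $c$ and $C$ denote positive constants that depend only on $\beta,d,L,\kappa$ and $\bar n$. The first theorem bounds the risk for every sample size. In particular, $p$, $x$ and $\eta$ may vary with $N$.

**THEOREM 2.1** *Under conditions 1–3 in Appendix 1, for every $x\in\mathcal X$,*
$$E\{\hat p(x)-p(x)\}^2\le C\,r(p,x)^2.$$

The second theorem shows that this rate cannot be improved locally, even if $p$ is known to be one of two curves. It also measures the cost of discarding distant covariates. For a set $W\subset\mathcal X$ with $|W|<1$, we call the data *$W$-censored* if each covariate outside $W$ is recorded only as being outside $W$. Let $p^W$ equal $p$ on $W$ and $\bar p(\mathcal X\setminus W)$ elsewhere.

**THEOREM 2.2** *Assume conditions 1 and 2, and let $p_0\in\mathcal P(L/2,2\kappa)$ and $x\in\mathcal X$.*

*(a) Let $r=r(p_0,x)$. There is $p_1\in\mathcal P(L,\kappa)$, with $p_0\le p_1\le p_0+r$ and $r\le r(p_1,x)\le(\bar n+1)r$, such that every estimator $\tilde p$ satisfies*
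$$\max_{k=0,1}E_{p_k}\{\tilde p-p_k(x)\}^2\ge c\,r^2.\tag{7}$$

*(b) Let instead $r=r(p_0^W,x)$, and suppose that $W$ contains every point of $\mathcal X$ within distance $r^{1/\beta}$ of $x$. There is $p_1\in\mathcal P(L,\kappa)$, with $p_0\le p_1\le p_0+r$ and $p_1=p_0$ outside $W$, such that (7) holds for every estimator based on $W$-censored data.*

When the individual risk $p(X)$ has a polynomial lower tail, the rate is explicit.

**COROLLARY 2.3** *Suppose that all groups have size $n$ and that $P[p(X)\le\tau]\asymp\tau^\alpha$ for $0<\tau\le1$, where $\alpha\ge0$. Put $\nu=\alpha(n-1)$ and $a=p(x)+\eta$. Then*
$$r(p,x)\asymp\begin{cases}\max\big\{(a^{1-\nu}/N)^{1/(2+\gamma)},\ N^{-1/(1+\gamma+\nu)}\big\}&\text{if }\nu<1,\\[2pt] \big[N\log\{e+\min(N,1/a)\}\big]^{-1/(2+\gamma)}&\text{if }\nu=1,\\[2pt] N^{-1/(2+\gamma)}&\text{if }\nu>1.\end{cases}$$
*The implied constants depend only on $n$, $\gamma$, $\alpha$ and the constants in the tail assumption.*

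## 3. Examples

### 3.1. Nondegenerate zeros

Let $d=1$ and $\beta=2$. Suppose that $p$ has finitely many zeros, at least one, and that $p'=0<p''$ at each. Then $\alpha=1/2$. After rescaling, this covers simulation models 2 and 3 of Wang, Zhou, and Kulasekera (2013) with a uniform covariate; their model 3 is $p(x)=\cos^2(\pi x)/8$. Table 1 gives the rates.

Table 1. Local minimax rates for a curve with nondegenerate zeros, where $a=p(x)+\eta$.

| Group size | Rate | Rate when $a=0$ |
|---|---|---|
| 1 | $\max\{(a/N)^{2/5},N^{-2/3}\}$ | $N^{-2/3}$ |
| 2 | $\max\{(a^{1/2}/N)^{2/5},N^{-1/2}\}$ | $N^{-1/2}$ |
| 3 | $[N\log\{e+\min(N,1/a)\}]^{-2/5}$ | $(N\log N)^{-2/5}$ |
| 4 or more | $N^{-2/5}$ | $N^{-2/5}$ |

The transition has a simple source. Here $\mathcal I_n(b)$ has the order of $\int(b+v^\top v)^{-1}dv$ over the unit ball of $\mathbb R^{n-1}$, where $v$ lists the offsets of the other members from a zero. At $b=0$, this integral diverges in dimensions one and two and converges in higher dimensions.

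Take $a=0$. For pairs, a fixed share of the information comes from groups with both members within $r^{1/2}$ of $x$. These are the groups used by the product kernel that Wang, Zhou, and Kulasekera (2013, Remark 1) set aside because of its slow rate. For $n\ge4$, typical groups dominate. For triples, all dyadic distances between $r^{1/2}$ and $1$ contribute comparably, which is why Equation (6) combines all levels.

The group sizes may also be mixed. By Equation (2), $r$ has the order of the best rate given by any one size. With $J_k$ groups of size $k$, the rate when $a=0$ is therefore
$$\min\big[J_1^{-2/3},\ J_2^{-1/2},\ \{J_3\log(e+J_3)\}^{-2/5},\ N^{-2/5}\big].$$

### 3.2. A risk-free subpopulation

Suppose that $P[p(X)=0]>0$, as for a dose–response curve that vanishes below a threshold. Then $\alpha=0$, and for every fixed group size and every $x$,
$$r(p,x)\asymp\max\big\{(a/N)^{\beta/(2\beta+d)},\ N^{-\beta/(\beta+d)}\big\}.$$
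This is the rate for $n=1$. Random grouping then costs only a constant factor, although the risk-free region is unknown and may be far from $x$.

### 3.3. The cost of semi-local censoring

Let $d=1$, $\beta=2$ and $\eta=0$, and let all groups have size $n\ge4$. Suppose that $p_0\in\mathcal P(L/2,2\kappa)$ has a nondegenerate zero at $x$ and no other zero in a closed interval $W$ centred at $x$. Outside $W$, let $p_0$ vanish on some interval but not almost everywhere.

Then $p_0^W$ has tail exponent $1/2$. For large $N$, Theorem 2.2(b) shows that every estimator based on $W$-censored data has root mean squared error of order at least $N^{-2/5}$ at $p_0$ or at $p_1$. This includes the semi-local likelihood estimator with any nonrandom window inside $W$.

Both curves, however, have tail exponent $0$ and satisfy $p_k(x)=O(N^{-2/5})$. By Theorem 2.1, the root mean squared error of $\hat p(x)$ is $O(N^{-14/25})$ at both. Thus discarding the distant covariates can cost a power of $N$.

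## 4. Discussion

Under conditions 1–3, Equation (3) describes the pointwise difficulty of regression from randomly grouped tests. Known false negatives affect only the constants. False positives enter through $p(x)+\eta$, so the gains in rate require a highly specific assay.

The constants in our procedure were chosen to simplify the proofs, and we have not studied its numerical performance. Unknown smoothness and group sizes that grow with $N$ are not covered. For the former, the results of Patschkowski and Rohde (2016) suggest that the fastest rates cannot all be retained.

## Appendix 1. Regularity conditions

Fix $\beta,L>0$ and $\kappa\in(0,1/2)$. Distances are measured in the maximum norm $\|\cdot\|$.

1. The group sizes are nonrandom and at most $\bar n$.
2. The groups are independent and follow Equation (1), with $0\le\eta<s\le1$ and $s-\eta\ge\kappa$. The covariates are i.i.d. with a density $f$ satisfying $\kappa\le f\le1/\kappa$ on $\mathcal X$.
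3. $p\in\mathcal P(L,\kappa)$. This means that $0\le p\le1-\kappa$ and that, for each $y\in\mathcal X$, there is a polynomial $\Pi_y$ of degree less than $\beta$ such that, for all $z\in\mathcal X$,
$$|p(z)-\Pi_y(z)|\le L\|z-y\|^\beta,\qquad p(z)\le2p(y)+2L\|z-y\|^\beta.\tag{A1}$$

The second inequality in (A1) is a flatness condition in the spirit of Ray and Schmidt-Hieber (2016). It is automatic when $\beta\le2$ and $p$ extends to a nonnegative function satisfying the first inequality on $\mathbb R^d$. Indeed, $\Pi_y$ is then affine, so $p(z)+p(2y-z)\le2p(y)+2L\|z-y\|^\beta$. For $\beta>2$, it is an additional restriction.

## Appendix 2. Notation

Fix a group size $n$ that occurs $m\ge144$ times. Write $F(A)=P[X\in A]$, so that $\kappa|A|\le F(A)\le|A|/\kappa$. Put $\mu_t=\mu(A_t)$ and $G_t=\{y\in\mathcal X:p(y)\le\tau_t/16\}$.

Call a cube $Q\in\mathcal Q_t$ *low* if $\bar p(Q)\le\tau_t/4$, and *high* if $\bar p(Q)\ge3\tau_t/4$. By (A1) and the choice of $t_0$, we have $p(z)\le2p(y)+\tau_t/8$ for all $y,z\in Q$. Hence
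$$Q\cap G_t\ne\emptyset\ \Rightarrow\ Q\text{ is low},\qquad Q\text{ is not high}\ \Rightarrow\ \sup_Qp\le2\tau_t.\tag{A2}$$
A cube of $\mathcal Q_{t+1}$ inside $A_t$ is *misclassified* at step $t$ if it is low and discarded, or high and kept.

The definitions of $\Lambda_t$, $H$ and $\hat r$ give, for $t<T$,
$$\sum_{k<T}\Lambda_k^{-1}\le2,\qquad 1\le\Lambda_t\le(\tau_t/\hat r)^{2+\gamma},\qquad \hat r\le\tau_t\le1,\qquad mh^dH=\hat r^{-2}.\tag{A3}$$
Also $m_t\ge m/(24\Lambda_t^{1/2})$, since $\Lambda_t\le m$ and $m\ge144$.

## Appendix 3. Proof of Theorem 2.1

We analyse one step of Stage 1, then all of Stage 1, and then the local fit.

**LEMMA A.1** *Suppose that step $t$ is carried out, and that $n=1$ or $\bar p(A_t)\le\tau_t$. Given the earlier steps, each cube is misclassified with probability at most $\varepsilon_t=C\exp(-c\Lambda_t^{1/2})$.*

*Proof* Write $\tau=\tau_{t+1}$ and $\delta=\kappa^n\tau/16$. Let $B\subset A_t$ be a nonempty union of cubes of $\mathcal Q_{t+1}$, and let $0\le v\le\tau_t$. We claim that
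$$\begin{aligned}\bar p(B)\le v&\ \Rightarrow\ P[\bar R(B,A_t)<\mu_t(1-v)-\delta]\le\exp(-c\Lambda_t^{1/2}),\\ \bar p(B)\ge v&\ \Rightarrow\ P[\bar R(B,A_t)>\mu_t(1-v)+\delta]\le\exp(-c\Lambda_t^{1/2}).\end{aligned}\tag{A4}$$

Let $D$ be the number of groups in the average. Given $D$, the number of positive tests among them is binomial with success probability $\pi(\bar p(B))$, where $\pi(v)=\eta+(s-\eta)\{1-\mu_t(1-v)\}$. By stochastic monotonicity, we may replace this probability by $\pi(v)$, which is at most $(n+1)\tau_t$.

For $D\ge1$, each event in (A4) then requires the sample proportion to deviate from its mean by at least $\kappa\delta$. Bernstein's inequality bounds the conditional probability by $\exp(-cD\tau)$, and this bound is trivial for $D=0$. The count $D$ is itself binomial, with
$$ED=m_tF(B)F(A_t)^{n-1}\ge c\,m\Lambda_t^{-1/2}\tau^\gamma|A_t|^{n-1}\ge c\Lambda_t^{1/2}/\tau.$$
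Therefore $E\exp(-cD\tau)\le\exp\{-(1-e^{-c\tau})ED\}$, which proves (A4).

If $n\ge2$, apply (A4) with $B=A_t$ and $v=\bar p(A_t)$. The map $z\mapsto z^{(n-1)/n}$ has derivative at most $1/\kappa$ on $[\kappa^n,1]$. So, outside the two exceptional events, $|\hat\mu(A_t)-\mu_t|\le\delta/\kappa$. If $n=1$, this difference is zero.

Now apply (A4) with $B=Q$, taking $v=\tau/4$ for a low cube and $v=3\tau/4$ for a high cube. Since $\delta+\delta/\kappa\le\kappa^{n-1}\tau/8<\mu_t\tau/4$, rule (5) decides correctly outside the exceptional events. ∎

Say that step $t$ *fails* if at least one of the following occurs:

- (F1) $n\ge2$, $\Lambda_{t+1}\ge1$ and $\bar p(A_{t+1})>\tau_{t+1}$;
- (F2) the cube of $\mathcal Q_{t+1}$ containing $x$ is misclassified;
- (F3) $F\{G_k\cap(A_t\setminus A_{t+1})\}>F(G_k)/(4\Lambda_t)$ for some integer $k$ with $t<k\le t+1+\log_2\Lambda_t$.

Let $\sigma$ be the first step that fails, and put $\Xi=\Lambda_\sigma$. If no step fails, put $\sigma=T$ and $\Xi=1$. In both cases $\Xi\ge1$. Late steps may fail with substantial probability, but the next lemma shows that the damage is bounded by $\Xi$.

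**LEMMA A.2** *We have $E\,\Xi^4\le C$. Moreover:*

*(i) $F(G_k)\le2F(A_k)$ for all $k\le\sigma$;*

*(ii) for all $t<T$, $p(x)\le2\Xi\tau_t$ and, if $n\ge2$, $\bar p(A_t)\le C\Xi\tau_t$.*

*Proof* Suppose that step $t$ is carried out and no earlier step has failed. Then $\Lambda_t\ge1$, and the hypothesis of Lemma A.1 holds: trivially for $t=0$, and otherwise because (F1) did not occur at step $t-1$. We condition on the earlier steps. Event (F2) has probability at most $\varepsilon_t$.

For (F1), let $n\ge2$ and let $\Gamma$ be the sum of $\bar p(Q)F(Q)$ over the high cubes that are kept. Then $E\Gamma\le\varepsilon_t\tau_tF(A_t)$, and
$$\int_{A_{t+1}}pf\le\tfrac34\tau_{t+1}F(A_{t+1})+\Gamma.$$
On (F1), we have $|A_t|/|A_{t+1}|\le\Lambda_t/\Lambda_{t+1}\le\Lambda_t$, and hence $\Gamma>\kappa^2\tau_{t+1}F(A_t)/(4\Lambda_t)$. By Markov's inequality, (F1) has probability at most $C\Lambda_t\varepsilon_t$.

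For (F3), note that $G_k\subset G_{t+1}$ when $k>t$. By (A2), every cube of $\mathcal Q_{t+1}$ meeting $G_k$ is low. The expected mass of $G_k$ discarded at step $t$ is thus at most $\varepsilon_tF(G_k)$, and (F3) has probability at most $4\Lambda_t(1+\log_2\Lambda_t)\varepsilon_t$.

The conditional probability of failure is therefore at most $C\Lambda_t^2\varepsilon_t$. By (A3),
$$E\,\Xi^4\le1+C\,E\sum_{t<T}\Lambda_t^6\exp(-c\Lambda_t^{1/2})\le1+C\,E\sum_{t<T}\Lambda_t^{-1}\le C.$$

To prove (i), let $t<k\le\sigma$. Since $\Lambda_t\ge2^{k-1-t}\Lambda_{k-1}\ge2^{k-1-t}$, the index $k$ is in the range of (F3) at step $t$. That step did not fail, so
$$F(G_k\setminus A_k)\le F(G_k)\sum_{t<k}\frac1{4\Lambda_t}\le\frac{F(G_k)}2.$$

To prove (ii), first let $t\le\sigma$ and $t<T$. Then $x\in A_t$ and $\Lambda_t\ge1$. The absence of (F1) and (F2) at step $t-1$, together with (A2), gives $p(x)\le2\tau_t$ and, if $n\ge2$, $\bar p(A_t)\le\tau_t$. Both bounds are trivial for $t=0$. If instead $\sigma<t<T$, then
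$$\Xi\ge\frac{\Lambda_\sigma}{\Lambda_t}\ge\frac{\tau_\sigma}{\tau_t}\Big(\frac{|A_\sigma|}{|A_t|}\Big)^{n-1}.$$
Hence $p(x)\le2\tau_\sigma\le2\Xi\tau_t$. For $n\ge2$, the inclusion $A_t\subset A_\sigma$ gives $\bar p(A_t)\le\tau_\sigma F(A_\sigma)/F(A_t)\le C\Xi\tau_t$. ∎

**LEMMA A.3** *Let $\rho>0$ and $b=p(x)+\eta+\rho$. If $m\rho^{2+\gamma}\mathcal I_n(b)\ge\bar n^{-2}$, then $\hat r\le C\Xi\rho$.*

*Proof* We may assume that $\rho\le\hat r$. Let $S=\max_{2\le i\le n}p(X_i)$, with $S=0$ if $n=1$. By Lemma A.2(i),
$$P[S\le\tau_t/16]=F(G_t)^{n-1}\le C|A_t|^{n-1}\qquad(t\le\sigma).$$
Split the range of $S$ at the points $\tau_t/16$, $0\le t\le\sigma$. Since $H\ge1$,
$$\mathcal I_n(b)\le E\frac1{b+S}\le\frac{C|A_\sigma|^{n-1}}b+C\sum_{t<\sigma}\frac{|A_t|^{n-1}}{\tau_{t+1}}+16\le\frac{C|A_\sigma|^{n-1}}b+CH.\tag{A5}$$

Suppose first that $\Lambda_\sigma\le\Xi$. We have $b\ge\rho$ and $\tau_\sigma\ge2^{-\beta}\tau_{T-1}\ge2^{-\beta}\hat r$. Multiplying (A5) by $m\rho^{2+\gamma}$ gives
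$$\bar n^{-2}\le C\Lambda_\sigma(\rho/\tau_\sigma)^{1+\gamma}+C(\rho/\hat r)^{2+\gamma}\le C\Xi\rho/\hat r.$$

If $\Lambda_\sigma>\Xi$, then no step failed, $\sigma=T$, and Stage 1 stopped because $\tau_T<\eta$ or $x\notin A_T$. In the latter case, the cube of $\mathcal Q_T$ containing $x$ is not low, so $x\notin G_T$ by (A2). In both cases $b\ge\tau_T/16$, and therefore
$$|A_T|^{n-1}/b\le C|A_{T-1}|^{n-1}/\tau_{T-1}\le CH.$$
Now (A5) gives $\bar n^{-2}\le C(\rho/\hat r)^{2+\gamma}$. ∎

**LEMMA A.4** *Given the first block, the mean squared error of the estimate from Stage 3 is at most $C\Xi^2\hat r^2$.*

*Proof* All expectations are conditional on the first block, and $\|\cdot\|_2$ is the corresponding root mean square norm. Put
$$U_j=I_x(X_{1j})\,U\Big(\frac{X_{1j}-x}h\Big),\qquad w_j=\sum_{t<T}\frac{e_{tj}}{\tau_t},\qquad \Sigma=\hat r^2\sum_jw_jU_jU_j^\top.$$
Define $\theta^*$ by $\theta^{*\top}U\{(y-x)/h\}=1-\Pi_x(y)$, so that $\theta_1^*=q(x)$. The normal equations of (6) read $\Sigma(\hat\theta-\theta^*)=V_1+V_2+V_3$, where
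$$\begin{aligned}V_1&=\hat r^2\sum_jU_j\xi_j,\qquad \xi_j=\sum_{t<T}\frac{e_{tj}}{\tau_t}\Big\{\frac{R_j}{\mu_t}-q(X_{1j})\Big\},\\ V_2&=\hat r^2\sum_jU_jw_j\{q(X_{1j})-\theta^{*\top}U_j\},\\ V_3&=\hat r^2\sum_jU_jR_j\sum_{t<T}\frac{e_{tj}}{\tau_t}\Big(\frac1{\hat\mu_t}-\frac1{\mu_t}\Big).\end{aligned}$$

*The matrix $\Sigma$.* The weight $w_j$ is independent of $X_{1j}$, and $cH\le Ew_j\le CH$. Since $h\le1$, the part of the window inside $\mathcal X$ contains a cube of side $h$. The integral of $UU^\top$ over a unit cube in $[-1,1]^d$ is positive definite, uniformly in the cube by compactness. By (A3), the eigenvalues of $E\Sigma$ therefore lie in an interval $[c_1,C]$ with $c_1>0$.

Next, $w_j\le C/\tau_{T-1}\le C/\hat r$. Each entry of $\Sigma$ is thus a sum of independent terms bounded by $C\hat r$, whose absolute values have total mean at most $C$. Its variance is at most $C\hat r$. By Bernstein's inequality,
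$$P[\lambda_{\min}(\Sigma)<c_1/2]\le C\exp(-c/\hat r)\le C\hat r^2.\tag{A6}$$

*The noise $V_1$.* By Equation (4), $E[\xi_j\mid X_{1j}]=0$. For $y\in\mathcal X$ in the window, (A1) gives $p(y)\le2p(x)+2L\hat r$. Using Lemma A.2(ii), (A3) and the stopping rule, we obtain
$$\eta+p(y)+(1-\mu_t)\le C\Xi\tau_t\qquad(t<T).$$
Also $|R_j-1|\le(Y_j^*+\eta)/\kappa$. Consequently, when $X_{1j}$ is in the window,
$$\Big|\frac{R_j}{\mu_t}-q(X_{1j})\Big|\le C(Y_j^*+\Xi\tau_t),\qquad E[Y_j^*\mid X_{1j},e_{tj}=1]\le C\Xi\tau_t.$$
Let $k$ be the largest $t<T$ with $e_{tj}=1$. Then $w_j\le C/\tau_k$ and $\sum_te_{tj}=k+1\le C\tau_k^{-1/2}$. It follows that
$$\xi_j^2\le C\Big(\frac{Y_j^*}{\tau_k^2}+\frac{\Xi^2}{\tau_k}\Big)\le C\sum_{t<T}e_{tj}\Big(\frac{Y_j^*}{\tau_t^2}+\frac{\Xi^2}{\tau_t}\Big).$$
Hence $E[\xi_j^2\mid X_{1j}]\le C\Xi^2H$ in the window, and
$$\|V_1\|_2^2\le C\hat r^4mh^d\,\Xi^2H=C\Xi^2\hat r^2.$$

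*The approximation error $V_2$.* By (A1), $\|V_2\|\le Ch^\beta\Sigma_{11}$. Since $E\Sigma_{11}^2\le C$, we get $\|V_2\|_2\le C\hat r$.

*The nuisance error $V_3$.* This term vanishes if $n=1$, so let $n\ge2$. Let $D$ count the groups of the second block with all members in $A_t$. By Lemma A.2(ii), $\eta+n\bar p(A_t)\le C\Xi\tau_t$. Given $D$, the mean squared error of $\bar R(A_t,A_t)$ about $\{1-\bar p(A_t)\}^n$ is therefore at most $C\Xi\tau_t/(D+1)$, including when $D=0$.

The set $A_t$ contains a cube of $\mathcal Q_t$, so $ED\ge cm|A_t|^n\ge c\Lambda_t/\tau_t$. A binomial variable satisfies $E(D+1)^{-1}\le1/ED$. Hence
$$\|\hat\mu_t-\mu_t\|_2\le C\Xi^{1/2}\tau_t\Lambda_t^{-1/2}.$$

Let $D_t=\sum_je_{tj}I_x(X_{1j})$, summed over the third block. It is binomial and independent of $\hat\mu_t$, with $ED_t\le C\Lambda_t\hat r^\gamma\tau_t^{-1-\gamma}$. By (A3),
$$\Lambda_t^{-1/2}\|D_t\|_2\le\Lambda_t^{-1/2}\{ED_t+(ED_t)^{1/2}\}\le C\hat r^{-1}(\hat r/\tau_t)^{\gamma/2}.$$
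Since $R_j$, $1/\mu_t$ and $1/\hat\mu_t$ are bounded, Minkowski's inequality gives
$$\|V_3\|_2\le C\hat r^2\sum_{t<T}\frac{\|\hat\mu_t-\mu_t\|_2\|D_t\|_2}{\tau_t}\le C\Xi^{1/2}\hat r\sum_{t<T}(\hat r/\tau_t)^{\gamma/2}\le C\Xi^{1/2}\hat r.$$
The last sum is geometric, with largest term at most one.

Outside the event in (A6), the error of the estimate is at most $C\|V_1+V_2+V_3\|$. On that event it is at most one, by truncation. This proves the lemma. ∎

We can now prove the theorem. Let $r=r(p,x)$. Some group size $n$ contributes at least $1/\bar n$ to $\Phi(r)=1$. If it occurs $m$ times, then
$$mr^{2+\gamma}\mathcal I_n(p(x)+\eta+r)\ge\bar n^{-2}.$$
If $m<144$, this implies $r\ge c$, because the value of $\mathcal I_n$ here is at most $1/r$. The theorem then follows from $|\hat p(x)-p(x)|\le1$.

Otherwise, let $\Xi_*$ be the largest value of $\Xi$, and $\hat r_*$ the smallest value of $\hat r$, over the sizes used. Lemma A.3 gives $\hat r_*\le C\Xi_*r$. The choice of size depends only on the first blocks. Lemmas A.4 and A.2 therefore give
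$$E\{\hat p(x)-p(x)\}^2\le C\,E[\Xi_*^2\hat r_*^2]\le Cr^2E\,\Xi_*^4\le Cr^2.\qquad∎$$

## Appendix 4. Proof of Theorem 2.2

We use Le Cam's two-point method (Tsybakov 2009, Chapter 2).

(a) Fix an integer $\ell>\beta$ and put $\phi(v)=(1-v^\top v)_+^\ell$. This function has compact support and Lipschitz derivatives up to order $\ell-1$, so it satisfies the first inequality in (A1) with some constant. Since $\phi^{1/\ell}$ is Lipschitz and takes values in $[0,1]$, we also have
$$\phi(v')\le2\phi(v)+C\min(1,\|v'-v\|)^\ell\le2\phi(v)+C\|v'-v\|^\beta.$$
Let $h=r^{1/\beta}$, $\psi(y)=\epsilon r\phi\{(y-x)/h\}$ and $p_1=p_0+\psi$. By Equation (2), $r\le C$. For a small constant $\epsilon\in(0,1]$, the function $\psi$ satisfies (A1) with $L/2$ in place of $L$, and $\psi\le\kappa$. Thus $p_1\in\mathcal P(L,\kappa)$.

Let $\Phi_k$ be the function $\Phi$ for $p_k$. Since $p_0\le p_1\le p_0+r$, we have $(\bar n+1)^{-1}\le\Phi_1(r)\le1$. Equation (2) then gives $r\le r(p_1,x)\le(\bar n+1)r$.

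Consider a group of size $n$, and let $\pi_k$ be the probability (1) under $p_k$. Then
$$0\le\pi_1-\pi_0\le\sum_i\psi(X_i),\qquad 1-\pi_1\ge\kappa^{n+1},\qquad \pi_1\ge c\Big\{\eta+\sum_ip_1(X_i)\Big\}.$$
Bound the Kullback–Leibler divergence by the chi-squared divergence, with $0/0=0$. By the Cauchy–Schwarz inequality and symmetry, this group contributes at most
$$E\frac{(\pi_1-\pi_0)^2}{\pi_1(1-\pi_1)}\le Cn\,E\frac{\psi(X_1)^2}{\eta+\psi(X_1)+\sum_ip_0(X_i)}\tag{A7}$$
to $\mathrm{KL}(P_{p_0},P_{p_1})$.

Because $\psi\le r$, the last denominator is at least $\{\psi(X_1)/r\}\{\eta+r+\sum_ip_0(X_i)\}$. Where $\psi(X_1)>0$, (A1) gives $r+p_0(X_1)\ge c\{r+p_0(x)\}$. Hence (A7) is at most
$$Cn\,r\,E\psi(X_1)\;\mathcal I_n(p_0(x)+\eta+r)\le C\epsilon\,n\,r^{2+\gamma}\mathcal I_n(p_0(x)+\eta+r),$$
with $\mathcal I_n$ computed under $p_0$.

Summing over the groups gives $\mathrm{KL}(P_{p_0},P_{p_1})\le C\epsilon\Phi_0(r)=C\epsilon$. For small $\epsilon$, Pinsker's inequality bounds the total variation distance by $1/2$. Since $p_1(x)-p_0(x)=\epsilon r$, every estimator errs by at least $\epsilon r/2$ with probability at least $1/4$ under one of the two curves. This proves (7).

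(b) Construct $\psi$ and $p_1$ in the same way, with $r=r(p_0^W,x)$. Then $\psi$ vanishes on $\mathcal X\setminus W$, so $p_1^W=p_0^W+\psi$. The covariates are independent. Hence, given their censored values, the test result follows Equation (1) with $p_k^W$ in place of $p_k$.

The divergence bound above used (A1) only at $x$ and at points where $\psi>0$. At those points $p_0^W=p_0$. The same calculation therefore applies and gives (7). ∎

## Appendix 5. Proof of Corollary 2.3

Let $S=\max_{2\le i\le n}p(X_i)$, with $S=0$ if $n=1$. Since $S\le\sum_{i\ge2}p(X_i)\le nS$,
$$\mathcal I_n(b)\asymp E\frac1{b+S}=\int_0^\infty\frac{P[S\le\tau]}{(b+\tau)^2}\,d\tau\asymp\int_0^\infty\frac{\min(\tau,1)^\nu}{(b+\tau)^2}\,d\tau.$$
For bounded $b$, this has order $b^{\nu-1}$, $\log(e+1/b)$ or $1$, according as $\nu<1$, $\nu=1$ or $\nu>1$.

By Equation (2), $N^{-1/(1+\gamma)}\le r\le CN^{-1/(2+\gamma)}$. Thus $a+r$ is bounded and $\log(e+1/r)\asymp\log(e+N)$. Equation (3) reads $Nr^{2+\gamma}\mathcal I_n(a+r)=1$. In the three cases, it becomes
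$$Nr^{2+\gamma}\asymp\max(a,r)^{1-\nu},\qquad Nr^{2+\gamma}\log\{e+\min(N,1/a)\}\asymp1,\qquad Nr^{2+\gamma}\asymp1.$$
Solving for $r$ gives the stated rates. No smoothness of $p$ was used, so the formulas also apply to $p^W$. ∎
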